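\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\def\E{{\mathbb E}}
\def\X{{\mathcal X}}
\def\G{{\mathcal G}}
\def\PP{{\mathcal P}}
\def\meet{\mathrm{Meet}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assump}{Assumption}

\title{Interactive hierarchical clustering at the information bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose an arbitrary set of triplet constraints leaves $N$ candidates for an unknown binary
hierarchy. We show that $O(\log N)$ further triplet queries identify it, whatever the number of
points. This extends the information bound for sorting under partial information from orders to
trees. It holds even though the Kahn--Saks balancing theorem, as we also show, is false for trees.
We obtain rates for every prior and snapshot size, and we determine the query complexity under
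noise, up to absolute constants, for every set of constraints.
\end{abstract}

\section{Introduction}

{\it Interactive structure learning}, as formulated by Dasgupta and Tosh~\cite{DT18}, draws on two
sources of information. Prior knowledge narrows down the candidate structures, and an expert
settles the rest by inspecting small {\it snapshots} and fixing one mistake at a time. The hope is
that the expert's effort will be proportional to the uncertainty left by the prior, rather than to
the size of the data set. The analysis of structural query-by-committee in~\cite{DT18} gives such a
rate by assuming that queries have constant {\it shrinkage}, that is, that each response rules out a
constant fraction of the posterior on average. That paper also asks whether the query complexity of
structure learning can be characterized by geometric quantities.

We take up these questions for hierarchical clustering, its running example. Prior knowledge about
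a hierarchy often consists of smaller trees: existing taxonomies of subsets of the data, or
snapshots accepted earlier. These amount to a set $R$ of triplet constraints. If $N$ hierarchies on
$n$ points satisfy $R$, then $\log_3 N$ triplet queries are necessary. Standard
methods~\cite{F76,H95} can be adapted to give upper bounds of $O(n+\log N)$ and $O(\log^2 N)$.
Our main result is that {\it $O(\log N)$ queries suffice for every $R$}.

For rankings, the corresponding statement is a theorem of Kahn and Saks~\cite{KS84}, who showed that
some comparison always has constant shrinkage. This approach cannot work for hierarchies: in
Section~\ref{sec:shrinkage} we construct constraints under which the shrinkage of every query is
arbitrarily small. Lopsided questions must sometimes be asked, and the problem is to ask few of them.

The quantity that governs their number is the {\it slack} $\kappa$ of $R$, introduced in
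Section~\ref{sec:setting}. It is the largest number of clusters that can be erased from a hierarchy
while still satisfying $R$, and it is at most $\log_3 N$. In Sections~\ref{sec:procedure}
and~\ref{sec:counting} we reduce the learning problem to an expected $O(\kappa)$ searches, each of
which has an answer that four triplets can verify.

In Section~\ref{sec:rates}, we let a committee conduct these searches. For any prior $\pi$ and
target $g^*$, with snapshots of at most $s$ points and an expert who picks corrections adversarially,
\[ O\Big(1+\log\frac1{\pi(g^*)}+\frac{\kappa}{s}\Big) \]
rounds suffice, and the last term is needed for every $R$. When answers are noisy, with margin
$\lambda$, the optimal number of triplet queries for confidence $1-\delta$ is
\[ \Theta\Big(\frac{\log N+\kappa\log(\kappa/\delta)}{\lambda^2}\Big), \]
again for every $R$. Like structural query-by-committee, these learners need access to a posterior.
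We also give a polynomial-time learner that needs none and is within a factor $O(\log n)$ of optimal.
Section~\ref{sec:related} discusses related work.

\section{Hierarchies under partial information}
\label{sec:setting}

\subsection{Structures and constraints}

Let $\X$ be a set of $n\ge 3$ points. A {\it tree} on $S\subseteq\X$ is a rooted tree with leaf set
$S$ whose internal nodes have at least two children. We identify each node with the set of leaves
below it, and call this set a {\it cluster}. A {\it hierarchy} is a binary tree, and $g|_S$ denotes the
hierarchy that $g$ induces on $S$.

A tree satisfies the {\it triplet} $ab|c$ if some cluster contains $a$ and $b$ but not $c$. On each
triple $\{a,b,c\}$, a hierarchy satisfies exactly one of the three possible triplets, its {\it answer}
to that triple. The learner is given a set $R$ of triplets. We write $\G_R$ for the set of
hierarchies on $\X$ that satisfy them, and $N=|\G_R|$. The target $g^*$ is an arbitrary member of
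$\G_R$. A prior is any distribution $\pi$ on $\G_R$; the target need not be drawn from it.

\subsection{Feedback}

In each round, the learner displays a hierarchy on a set $S$ of at most $s$ points, where $s\ge3$.
If it equals $g^*|_S$, the expert accepts. Otherwise the expert chooses any triple on which it is
wrong and supplies the answer of $g^*$. Displaying three points always reveals their answer, and we
call this a {\it triplet query}. Feedback is noiseless except in Section~\ref{sec:noise}.

\subsection{Slack}

The slack of a tree on $S$ is $|S|-1$ minus its number of internal nodes. Equivalently, it is the sum
of $d-2$ over the internal nodes, where $d$ is the number of children. Let $\kappa(S)$ be the largest
slack of a tree on $S$ that satisfies the triplets of $R$ lying within $S$, and let
$\kappa=\kappa(\X)$. Slack provides independent choices.

\begin{lemma}\label{lem:cube}
We have $N\ge3^\kappa$. Moreover, some tree satisfying $R$ has exactly $m=\lceil\kappa/2\rceil$ nodes
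with three children, and is otherwise binary. Its $3^m$ binary refinements lie in $\G_R$, and their
answer to any one triple depends on at most one of the $m$ choices.
\end{lemma}
\begin{proof}
Refining a tree preserves the triplets it satisfies. A node with $d$ children has
$(2d-3)!!\ge3^{d-2}$ binary refinements. It can also be refined into
$\lfloor(d-1)/2\rfloor\ge(d-2)/2$ ternary nodes and at most one binary node. Finally, the choice at a
ternary node affects only triples that have a point in each of its children.
\end{proof}

For $|S|\ge2$, let $\Gamma(S)$ be the graph on $S$ with an edge $ab$ whenever $ab|c\in R$ for some
$c\in S$. This graph is due to Aho et al.~\cite{ASSU81}. We call its connected components the
{\it blocks} of $S$. For $g\in\G_R$, no edge can cross the top split of $g|_S$. Thus both sides of
that split are unions of blocks, and $S$ has at least two blocks.

\begin{lemma}\label{lem:super}
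If $S$ is partitioned into $K_1,\ldots,K_d$, with $d\ge2$ and no edge of $\Gamma(S)$ between different
parts, then $\kappa(S)\ge d-2+\sum_i\kappa(K_i)$.
\end{lemma}
\begin{proof}
Hang optimal trees for the parts from a new root. Any triplet $ab|c$ of $R$ within $S$ has $a,b$ in
the same part. It is satisfied by the tree on that part if $c$ is also there, and by the part itself
otherwise.
\end{proof}

Call $P\subseteq\X$ {\it rigid} if $g|_P$ is the same for all $g\in\G_R$. Subsets of rigid sets are
rigid. These sets play the role that chains play in a partial order.

\begin{lemma}\label{lem:rigid}
Any nonempty $S$ can be partitioned into at most $1+2\kappa(S)$ rigid sets. The sets and their
hierarchies can be found in polynomial time.
\end{lemma}
\begin{proof}
A singleton is rigid. Otherwise, recursively partition the blocks $K_1,\ldots,K_d$ of $S$. If $d\ge3$,
keep all the parts. By Lemma~\ref{lem:super} they number at most
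$d+2(\kappa(S)-d+2)\le1+2\kappa(S)$. If $d=2$, every $g\in\G_R$ splits $S$ into $K_1$ and $K_2$, so the
union of a rigid subset of $K_1$ and a rigid subset of $K_2$ is rigid. Pairing off parts leaves at most
$1+2\max_i\kappa(K_i)\le1+2\kappa(S)$ sets.
\end{proof}

In particular, $\kappa=0$ if and only if $N=1$. From now on we assume $\kappa\ge1$.

\section{A top-down procedure}
\label{sec:procedure}

Suppose $S$ is known to be a cluster of $g^*$. To find its children, it is enough to {\it mark} a point
in each block and know the hierarchy on the marked points. The difficulty is that blocks keep
breaking up as we descend, so that a badly chosen mark is soon left behind in a side branch. We can
afford only $O(\kappa)$ marks in all. We will choose them inside random rigid sets, at places where
two such sets part company.

\subsection{Blocks and guides}

Let $S$ be a cluster of $g^*$. Its {\it inherited blocks} are the blocks of its parent that lie in $S$;
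the root inherits the single block $\X$. When $|S|\ge2$, each inherited block is a union of blocks of
$S$. If it is a union of more than one, we say it {\it breaks} at $S$, and we call the pieces its
children. This defines the {\it block tree}, whose root is $\X$ and whose leaves are singletons. It
depends only on $R$ and $g^*$. By Lemma~\ref{lem:super},
\begin{equation}\label{eq:super}
\kappa(K)\ \ge\sum_{K'\text{ child of }K}\kappa(K').
\end{equation}

For a block $K$, apply Lemma~\ref{lem:rigid} to $K$ and to each of its ancestors in the block tree.
Each of these partitions induces a partition of $K$. Let $\PP(K)$ be one with the fewest parts, with
ties broken by a fixed rule, and let $\rho(K)=|\PP(K)|$. Then
\begin{equation}\label{eq:rho}
\rho(K)\le1+2\kappa(K),\qquad
\rho(K')\le\big|\{P\in\PP(K):P\cap K'\ne\emptyset\}\big|\quad\text{for all $K'$ below $K$}.
\end{equation}

Every block is assigned a nonempty rigid subset, its {\it guide}. If $K$ meets the guide $P$ of its
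parent, then its guide is $P\cap K$. Otherwise, and also when $K=\X$, its guide is a {\it fresh draw}: a
uniformly random member of $\PP(K)$. Formally, the draws are read from a random {\it tape}, which
holds an independent uniformly random part of every partition of every subset of $\X$. A learner that
knows a cluster and its ancestors can compute the guides of that cluster's blocks.

\subsection{Two kinds of search}

Let $Z$ be the set of marked points, and call a block marked if it meets $Z$. When working on a cluster
$S$, the learner will know $g^*|_{Z\cap S}$. It gets information through two operations. For now we
treat these as oracles.

\paragraph{Meeting.} Let $P,Q$ be disjoint nonempty sets for which $g^*|_P$ and $g^*|_Q$ are known.
The search $\meet(P,Q)$ returns $(U\cap P,U\cap Q)$ for some minimal cluster $U$ of $g^*$ that meets both
sets. Any such $U$ is allowed. By minimality, $U\cap P$ lies in one child of $U$ and $U\cap Q$ in the other.

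\paragraph{Jumping.} Let $S$ be a cluster with at least three blocks, exactly one of them unmarked.
Put $S_0=S$. As long as $S_i$ has exactly one unmarked block $J_i$, put $S_{i+1}=S_i\setminus J_i$. This
sequence can be computed without queries; say it ends at $S_t$.

Let $U$ be the smallest cluster containing $Z\cap S$. If $S_i$ is a cluster strictly containing $U$,
then one of its children consists of unmarked blocks. For $i<t$, its children must therefore be $J_i$
and $S_{i+1}$. Consequently one of the following holds.
\begin{itemize}
\item $U=S_j$ for some $j\le t$. Then both children of $S_j$ contain marks.
\item $S_t$ is a cluster strictly containing $U$. It has an unmarked block, and hence at least two.
In this case put $j=t$.
\end{itemize}
The jump search returns $j$, and thereby reveals the children of $S_0,\ldots,S_{j-1}$. Choose marks
$z,z'$ on opposite sides of the top split of $g^*|_{Z\cap S}$, and points $y_i\in J_i$. For $0\le i<t$,
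\begin{equation}\label{eq:jump}
g^*\text{ satisfies }zz'|y_i\iff y_i\notin U\iff i<j.
\end{equation}

\subsection{Putting the pieces together}

\begin{figure}[ht]
\begin{center}
\fbox{\begin{minipage}{5.6in}
\vskip.1in
Start with $Z=\emptyset$ and call Resolve$(\X)$.
\medskip

Resolve$(S)$:
\begin{enumerate}
\item If $|S|=1$, return. If $S$ has exactly two blocks, resolve each and return.
\item If exactly one block of $S$ is unmarked, run a jump search, resolve $J_0,\ldots,J_{j-1}$, and
replace $S$ by $S_j$.
\item For each unmarked block of $S$ in turn, with guide $P$:
\begin{itemize}
\item If $Z\cap S=\emptyset$, mark any point of $P$.
\item Otherwise, let $(A,B)=\meet(P,Z\cap S)$. Pick $z\in B$, and let $P'$ be the guide of the block of
$S$ containing $z$. Let $(A',B')=\meet(A,P')$, and mark any point of $A'$.
\end{itemize}
\item Divide the blocks of $S$ according to the top split of $g^*|_{Z\cap S}$. This gives the children
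of $S$. Resolve each.
\end{enumerate}
\vskip.05in
\end{minipage}}
\end{center}
\caption{Learning a hierarchy by searches. Arbitrary choices follow a fixed rule.}
\label{fig:resolve}
\end{figure}

The procedure is shown in Figure~\ref{fig:resolve}. A point of $A'\subseteq A$ attaches to
$g^*|_{Z\cap S}$ as the sibling of $B$, so the hierarchy on the marks remains known. At step 4 every
block is marked, and the split is therefore correct. Thus the procedure recovers $g^*$. Since guides are
inherited, a mark also belongs to the guide of every later block that contains it.

Call a partial run {\it valid} for $g\in\G_R$ if all its searches received answers that are correct
for the target $g$. The next lemma says that answers are cheap to check.

\begin{lemma}\label{lem:cert}
Suppose the run so far is valid for $g$, and fix an answer to the next search that is correct for $g$.
There is a set of at most four triplets of $g$, its {\em certificate}, with the following property.
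If the run so far is valid for $g'$ and $g'$ satisfies the certificate, then the answer is correct for $g'$.
\end{lemma}
\begin{proof}
For a jump, by (\ref{eq:jump}) we can use the answers to $\{z,z',y_{j-1}\}$ and $\{z,z',y_j\}$, omitting
either if it is undefined.

For a meeting, let the answer be $(A,B)$ and pick $a\in A$, $b\in B$. By considering the smallest
cluster containing $a$ and $b$, we see that the answer is correct exactly when $b$ is the sibling of $A$
in the hierarchy on $P\cup\{b\}$ and $a$ is the sibling of $B$ in the hierarchy on $Q\cup\{a\}$. Given the
known hierarchy on $P$, the first condition is equivalent to the two triplets $aa'|b$ and $ab|c$. Here
$a'$ lies in the child of $A$ not containing $a$, and $c$ lies in the sibling of $A$. We omit the former
triplet if $|A|=1$ and the latter if $A=P$. The second condition is symmetric.
\end{proof}

\section{Counting the searches}
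\label{sec:counting}

Fix the target. We will show that all but $O(\kappa)$ of its clusters have a simple form, and that marks
can be charged to the exceptional clusters and to failures of the guides.

\subsection{Special and ordinary clusters}

A cluster $U$ with $1<|U|<n$ is {\it tight} if $R$ contains a triplet $ab|c$ with $a,b$ in different
children of $U$ and $c$ in the sibling of $U$. Otherwise it is {\it loose}. Let $k$ be the number of loose clusters.

\begin{lemma}\label{lem:loose}
$k\le2\kappa$.
\end{lemma}
\begin{proof}
Erase the loose clusters of even depth or those of odd depth, whichever are more numerous. The
clusters witnessing a given triplet of $R$ have consecutive depths. If there are two or more, one
survives. If there is only one, it is tight and survives. The resulting tree satisfies $R$ and has slack
at least $k/2$.
\end{proof}

Call a cluster {\it quiet} if neither it nor any of its descendants is loose. A quiet cluster
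$J\ne\X$ is a block of its parent. Indeed, by induction its children are connected in $\Gamma(J)$, and
the triplet that makes $J$ tight joins them in the graph of the parent. Hence every non-singleton
quiet cluster has exactly two blocks, its children. The construction in Lemma~\ref{lem:rigid} then gives
\begin{equation}\label{eq:quiet}
\rho(J)=1\quad\text{for every quiet cluster }J.
\end{equation}
If $k=0$, the procedure makes no searches, so assume $k\ge1$.

For a non-singleton cluster $U$, let $\Delta(U)\ge0$ be its number of blocks minus its number of inherited
blocks. There are $n-1$ such clusters, and the breaks turn one set into $n$ singletons. Therefore
\begin{equation}\label{eq:delta}
\sum_U(\Delta(U)-1)=0.
\end{equation}
If $U$ is tight, some inherited block meets both its children, so $\Delta(U)\ge1$. The same is true of
the root. Thus at most $k$ clusters have $\Delta=0$, and by (\ref{eq:delta}) at most $k$ have $\Delta\ge2$.

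Call a cluster {\it special} if it is the root, or is loose, or has $\Delta\ge2$, or has two non-quiet
children. Clusters of the last kind are branching nodes of the subtree spanned by the loose clusters,
so there are at most $k-1$ of them. In total there are at most $3k\le6\kappa$ special clusters.

A cluster $U$ that is neither special nor quiet is {\it ordinary}. It is tight, has $\Delta(U)=1$, and has
exactly one quiet child $J$. So exactly one block $K$ breaks at $U$, into two pieces that lie in different
children. Since $J$ is a block of $U$, the pieces are $J$ and $K^+=K\setminus J$. We call $K$ an
{\it ordinary block}. We say that a {\it loss} occurs at $K$, or at $U$, if the guide of $K$ is contained
in $J$. Let $L$ be the number of losses. It depends only on the target and the tape.

\subsection{Charging the marks}

\begin{lemma}\label{lem:marks}
Whichever correct answers the searches return, there are at most $108\kappa+18L$ of them.
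\end{lemma}
\begin{proof}
Consider an execution of step 3 on a cluster $S$. Call a new mark {\it leading} if it is the first mark in
its child of $S$. When the step begins, either both children contain marks, or $S$ has at least three
blocks of which at least two are unmarked. In the first case no new mark is leading. In the second, if
$S$ already contains a mark, then at least two marks are added and at most one is leading. If it does
not, at least three are added and two are leading. Thus at least a third of all marks are non-leading.

Let $x$ be a non-leading mark, and let $U_1$ and $U$ be the minimal clusters found by its first and second
meeting searches. The cluster $U_1$ contains $A$ and also $z\in P'$. As $U$ meets $A$, the two clusters are
nested, and minimality gives $U\subseteq U_1$. Hence $U\cap P=U\cap A$, and
\begin{equation}\label{eq:apart}
\text{$U\cap P$ and $U\cap P'$ are nonempty and lie in different children of $U$.}
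\end{equation}
Let $C$ be the child of $U$ containing $x$. It lies within the child of $U_1$ containing $A$, so $x$ is the
first mark placed in $C$. Charge $x$ to $U$. Each cluster is charged at most twice, once for each child.

We claim that $U$ is special or that a loss occurs at $U$. Since $x$ is non-leading, $C$ is not a child of
$S$, and so $U\subsetneq S$. Since $U$ meets two different blocks of $S$, it is not a block of its parent,
and so it is not quiet. Suppose it is ordinary, with quiet child $J$ and ordinary block $K$. By
(\ref{eq:apart}), some $Q\in\{P,P'\}$ has $\emptyset\ne Q\cap U\subseteq J\subseteq K$. Now $K$ is a block of
the parent of $U$, which lies within $S$. So $K$ is contained in the block of $S$ whose guide is $Q$, and by
inheritance its guide is $Q\cap K\subseteq J$. This is a loss.

It follows that at the end $|Z|\le3\cdot2\,(6\kappa+L)$. Each mark uses at most two meeting searches.
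Distinct jumps end at distinct clusters, and both children of such a cluster receive marks, so there are
fewer than $|Z|$ jumps. The total is at most $3|Z|$.
\end{proof}

\subsection{Bounding the losses}

A fresh draw is likely to outlast about half of the rigid sets in its block. So along one line of descent,
the number of losses should be logarithmic in the factor by which $\rho$ falls. We will use
(\ref{eq:super}) to show that these logarithms sum to $O(\kappa)$.

\begin{lemma}\label{lem:losses}
$\E[2^L]\le2^{18\kappa}$.
\end{lemma}
\begin{proof}
The quiet piece of an ordinary block is not ordinary. So the ordinary blocks form disjoint maximal paths
$K_1,\ldots,K_t$ in the block tree, with $K_{i+1}=K_i^+$. We call these {\it chains}. The parent of $K_1$
breaks at a cluster that is neither quiet nor ordinary, and is thus special. At most $2\Delta(U)$ blocks are
created at a cluster $U$. Every non-singleton cluster that is not special has $\Delta\ge1$, so by
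(\ref{eq:delta}) the sum of $\Delta$ over the special clusters is at most their number. Hence there are at most
$12\kappa$ chains.

Fix a chain, and write $K_{t+1}=K_t^+$, $\rho_i=\rho(K_i)$ and $r=\rho_{t+1}$. Let $F_i$ be the expectation of
$2$ raised to the number of losses at $K_i,\ldots,K_t$, when the guide of $K_i$ is a fresh draw. We show by
downward induction that
\[ F_i\le\frac{\rho_i+1}{r+1}. \]
This holds for $i=t+1$. For $i\le t$, list the parts of $\PP(K_i)$ in order of the last block of
$K_i,\ldots,K_{t+1}$ that they meet, latest first. Say the first $\sigma$ parts meet $K_{t+1}$. By
(\ref{eq:rho}), $\sigma\ge r$. Drawing one of these causes no loss. Drawing the $j$th part, for $j>\sigma$,
causes a first loss at the last block $K_l$ that it meets, followed by a fresh draw at $K_{l+1}$. By
(\ref{eq:rho}), $\rho_{l+1}\le j-1$. Therefore
\[
F_i\ \le\ \frac1{\rho_i}\Big(\sigma+\sum_{j=\sigma+1}^{\rho_i}\frac{2j}{r+1}\Big)
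\ =\ \frac1{\rho_i}\Big(\sigma+\frac{\rho_i(\rho_i+1)-\sigma(\sigma+1)}{r+1}\Big)
\ \le\ \frac{\rho_i+1}{r+1}.
\]
An arbitrary guide at $K_1$ causes at most one loss before the next fresh draw. So, conditional on that
guide, the chain contributes a factor with expectation at most $2(\rho_1+1)/(r+1)\le2\rho_1/r$. Revealing the
draws from the top of the block tree downward, one chain at a time, we get
\begin{equation}\label{eq:product}
\E[2^L]\ \le\ 2^{12\kappa}\prod_{K\text{ ordinary}}\frac{\rho(K)}{\rho(K^+)}.
\end{equation}

For each non-singleton block $K$, let $h(K)$ be a child with the largest value of $\kappa(\cdot)$. We always
have $\rho(K)/\rho(h(K))\ge1$. For ordinary $K$, (\ref{eq:quiet}) gives $\rho(K^+)\ge\rho(h(K))$. So the product
in (\ref{eq:product}) is at most the product of $\rho(K)/\rho(h(K))$ over all non-singleton blocks. This
telescopes to the product of $\rho(K)$ over the {\it light} blocks, those not of the form $h(K')$.

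By (\ref{eq:super}), a light block $K'$ strictly below $K$ has $\kappa(K')\le\kappa(K)/2$. Thus the light blocks
with $2^i\le\kappa(K)<2^{i+1}$ are pairwise disjoint, and by (\ref{eq:super}) again there are at most
$\kappa/2^i$ of them. Each has $\rho(K)\le2^{i+2}$, while blocks with $\kappa(K)=0$ have $\rho(K)=1$. The
base-two logarithm of the product is therefore at most $\kappa\sum_{i\ge0}(i+2)2^{-i}=6\kappa$.
\end{proof}

Lemmas~\ref{lem:marks} and~\ref{lem:losses}, with the inequalities of Jensen and Markov, give the
following.

\begin{thm}\label{thm:searches}
For every $g^*\in\G_R$, the procedure of Figure~\ref{fig:resolve} recovers $g^*$ using at most $432\kappa$
searches in expectation. For any $\tau\ge0$, with probability at least $1-2^{-\tau}$ over the tape, every run
valid for $g^*$ uses at most $432\kappa+18\tau$ searches.
\end{thm}

\section{Rates of convergence}
\label{sec:rates}

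\subsection{Searching by committee}

Following~\cite{DT18}, define the {\it shrinkage} of a triple under a distribution on hierarchies to be one
minus the probability of its likeliest answer. A triple with large shrinkage is worth asking. When there
is none, the committee has a consensus.

\begin{lemma}\label{lem:consensus}
If every triple has shrinkage less than $1/10$, then the likeliest answers are those of a single
hierarchy $\bar g$.
\end{lemma}

The proof is in the appendix. The consensus can propose answers to our searches. If the expert confirms
a proposal, a search is completed. If the expert corrects anything at all, most of the posterior is eliminated.

\begin{thm}\label{thm:main}
For every $R$, every prior $\pi$ on $\G_R$ and every $s\ge3$, there is a deterministic learner that, however
the expert chooses corrections, identifies each target $g^*$ in the support of $\pi$ within
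\[ O\Big(1+\log\frac1{\pi(g^*)}+\frac\kappa s\Big) \]
rounds. The implied constant is absolute. In particular, $O(\log N)$ triplet queries suffice to identify
every member of $\G_R$.
\end{thm}
\begin{proof}
Apply Theorem~\ref{thm:searches} to each $g$ in the support of $\pi$, with $\tau=\log_2(2/\pi(g))$. The failure
probabilities sum to at most $1/2$. So we can fix a tape on which, for all such $g$, every run valid for $g$
uses $O(\kappa+\log(1/\pi(g)))$ searches.

The learner keeps a partial run, together with the set $V$ of members of $\G_R$ that agree with all feedback.
It extends the run only by answers whose certificates have been accepted. By Lemma~\ref{lem:cert}, the run is
then valid for every member of $V$. Until the run is finished, the learner repeats the following, computing
shrinkages under $\pi$ conditioned on $V$.
\begin{itemize}
\item If some triple has shrinkage at least $1/10$, query it.
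\item Otherwise, begin an {\it episode}. The consensus $\bar g$ lies in $V$, because $V$ is defined by triplets
of conditional probability one. Simulate the rest of the run with target $\bar g$, and list the certificates
of its answers in order. Take the triplets of this list in batches of $\lfloor s/3\rfloor$, and display
$\bar g$ on the points of each batch. Stop at the first correction or at the end of the list. Extend the real
run through the last certificate that was fully accepted.
\end{itemize}
A query of the first kind multiplies $\pi(V)$ by at most $9/10$. An episode that ends in a correction
multiplies it by at most $1/10$, since the corrected answer had conditional probability below $1/10$ when the
episode began. Any other episode finishes the run. As $\pi(V)\ge\pi(g^*)$ throughout, there are
$O(1+\log(1/\pi(g^*)))$ queries of the first kind, episodes and corrections.

It remains to count the accepted batches. All but possibly the very last contain $\lfloor s/3\rfloor$ entries of
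a list. Each completed search accounts for at most four accepted entries, and each episode leaves at most three
more in an unfinished certificate. So the number of accepted batches is
$O(1+(\kappa+\log(1/\pi(g^*)))/s)$.

For the last statement, take $\pi$ uniform and $s=3$, and use $1\le\kappa\le\log_3N$.
\end{proof}

If the conditioned prior can be sampled, as structural query-by-committee assumes, the same bound is
attained in expectation with polynomial time per round. Generate the tape at random as it is needed, and
compute shrinkages and $\bar g$ from a fresh committee of $O(\log n)$ samples in each iteration.
Correctness is unaffected. With probability at least $1/2$, all the empirical answer frequencies are within
$1/100$ of the true ones, and then the iteration either finishes the run or multiplies $\pi(V)$ by at most $0.91$.

Neither the entropy term nor the slack term can be removed.

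\begin{thm}\label{thm:lower}
For every $R$, any deterministic learner needs at least $\log N/(3\log s)$ rounds on some target in $\G_R$.
Also, there is a prior, uniform on at most $\kappa+1$ members of $\G_R$, under which any deterministic learner
needs at least $\kappa/(2s)$ rounds on some target in its support.
\end{thm}
\begin{proof}
The first bound holds because a round has at most $s^3$ possible responses. For the second, let $g_0$ be a
binary refinement of the tree in Lemma~\ref{lem:cube}, and for $1\le i\le m$ let $g_i$ differ from it only at
the $i$th ternary node. Let the expert's response be a fixed function of the snapshot and of the target's
restriction to it. A set $S$ of at most $s$ points has $g_i|_S\ne g_0|_S$ for fewer than $s$ values of $i$. So
when the target is $g_0$, at least $m/s$ rounds are needed to exclude $g_1,\ldots,g_m$.
\end{proof}

For snapshots of constant size, the optimal number of rounds is thus $\Theta(\log N)$ for every $R$.

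Theorem~\ref{thm:main} contains the information bound for sorting. Given a partial order with $e$ linear
extensions, add a point $o$ and impose $ox|y$ whenever $x<y$. Each linear extension corresponds to the
hierarchy that starts from $o$ and adds the elements one at a time. Let $\pi$ be uniform on these $e$
hierarchies. In any tree satisfying the constraints, group the elements by their lowest common ancestor with
$o$. The groups are antichains, ordered consistently with the partial order. If their sizes are $n_i$, the
tree has slack at most $\sum_i(n_i-1)$, while $e\ge\prod_i n_i!$. Hence $\kappa\le\log_2e$. Three comparisons
simulate a triplet query, so $O(\log e)$ comparisons suffice.

\subsection{Noisy feedback}
\label{sec:noise}

We now turn to triplet queries under the bounded noise condition used in~\cite{DT18}.

\begin{assump}\label{assump:noise}
Each time a triple is queried, conditional on the past, the probability of the correct answer exceeds that of
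each incorrect answer by at least $\lambda$.
\end{assump}

Repeating every query until it is reliable would multiply the whole cost by a logarithm. In fact only the
$O(\kappa)$ certificates need to be reliable.

\begin{thm}\label{thm:noise}
Let $N\ge2$, $0<\lambda\le1/2$ and $0<\delta\le1/10$. Consider learners that are given $R,\lambda,\delta$ and
output $g^*$ with probability at least $1-\delta$, for every target in $\G_R$ and every expert obeying
Assumption~\ref{assump:noise}. The smallest achievable worst-case expected number of triplet queries is
\[ \Theta\Big(\frac{\log N+\kappa\log(\kappa/\delta)}{\lambda^2}\Big), \]
with absolute implied constants.
\end{thm}
\begin{proof}
The lower bound is proved in the appendix. For the upper bound, let a {\it vote} on a triple be the plurality
of $O(1/\lambda^2)$ queries to it. By Azuma's inequality, we can make each vote wrong with conditional
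probability at most $1/20$.

To {\it test} a certificate, run a walk on the integers starting at $0$. In each move, vote on all of the
certificate's triples. Move up if all votes agree with it, and down otherwise. The test passes on reaching
$\ell=\lceil\log_4(80\ln N/\delta)\rceil$ and fails on reaching $-1$. A move is upward with probability at
least $4/5$ if the certificate is true, and at most $1/5$ if it is false. Writing $W$ for the position, $4^{-W}$
is a supermartingale in the first case and $4^W$ in the second. By optional stopping:
\begin{itemize}
\item a true certificate passes with probability at least $3/4$, and its test takes $O(\ell)$ expected votes;
\item a false certificate passes with probability at most $4^{-\ell}$, and its test takes $O(1)$ expected votes.
\end{itemize}

The learner uses a random tape. It keeps positive weights, initially equal, on the members of $\G_R$ that
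satisfy all certificates passed so far. Let $\pi'$ denote the normalized weights. To {\it update} on a triple
is to take a vote and halve the weight of every hierarchy that disagrees with it. In each iteration, if some
triple has shrinkage at least $1/10$ under $\pi'$, the learner updates on it. Otherwise it takes the answer of
the consensus to the next search, updates on each triple of the certificate, and then tests the certificate.
If the test passes, it extends the run by that answer.

We analyze the process until it finishes or a false certificate passes. The potential
$\Phi=\ln(1/\pi'(g^*))$ is nonnegative and starts at $\ln N$. Suppose mass $q$ disagrees with $g^*$ on a triple.
An update on that triple multiplies $1/\pi'(g^*)$ by $1-q/2$ if the vote is right, and by at most $1+q$ if it is
wrong. So $\Phi$ falls by at least $q/4$ in expectation. Passing a true certificate cannot increase $\Phi$.

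A triple of shrinkage at least $1/10$ has $q\ge1/10$. A false certificate contains a triple with $q>9/10$. The
at most three updates that precede this triple reduce the odds $q/(1-q)$ by a factor of at most $8$, leaving
$q\ge1/2$. Hence the expected number of iterations of these two kinds is at most $40\ln N$, and a false
certificate passes with probability at most $40\ln N\cdot4^{-\ell}\le\delta/2$.

The remaining iterations test true certificates. Each completes a search with probability at least $3/4$, so by
Theorem~\ref{thm:searches} their expected number is $O(\kappa)$. The expected number of votes is therefore at most
\[ T=O(\log N+\kappa\ell)=O\big(\log N+\kappa\log(\kappa/\delta)\big), \]
where we used $\kappa\ln(\ln N/\kappa)\le\ln N$. To control the cost after an error, restart from scratch whenever
an attempt exceeds $4T$ votes. An attempt finishes correctly with probability at least $3/4-\delta/2\ge1/2$.
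So there are at most two attempts in expectation, and the overall probability of error is at most $\delta$.
\end{proof}

\subsection{Doing without a posterior}

Access to the posterior is a real assumption: computing $N$, for instance, is \#P-complete~\cite{BST04}. The
procedure of Figure~\ref{fig:resolve} does not itself need a posterior, nor the value of $\kappa$. By
(\ref{eq:jump}), a jump is a binary search. Meetings can also be found directly, as we show in the appendix.

\begin{lemma}\label{lem:meet}
A meeting search can be carried out in polynomial time with $O(\log n)$ triplet queries.
\end{lemma}

Together with Theorem~\ref{thm:searches}, this gives an efficient learner.

\begin{thm}\label{thm:efficient}
There is a randomized polynomial-time learner that, given $R$, always identifies $g^*$ and makes
$O(\kappa\log n)$ triplet queries in expectation. For every $R$, this is within a factor $O(\log n)$ of optimal.
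\end{thm}

\section{Shrinkage can vanish}
\label{sec:shrinkage}

Every partial order that is not total has a comparison with shrinkage at least $3/11$ under the uniform
distribution on its linear extensions~\cite{KS84}. A similar fact for hierarchies would give the $O(\log N)$
bound at once. We now show that there is none. In~\cite{DT18}, the shrinkage of a snapshot is the average over
its triples. So the hypothesis of the rate theorem there cannot hold for all $R$ with an absolute constant, even
under the uniform prior and whatever snapshots are chosen.

\begin{thm}\label{thm:unbalanced}
For every $\epsilon>0$ there is a set $R$ with $N\ge2$ such that every triple has shrinkage at most $\epsilon$
under the uniform distribution on $\G_R$.
\end{thm}
\begin{proof}
The idea is to concentrate the distribution on $m$ mutually exclusive rearrangements of one hierarchy, which
move disjoint sets of points. We first do this using weights, and then simulate the weights.

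Fix $m\ge2$. Indices $i,j,l$ range over $\{1,\ldots,m\}$. The {\it backbone} consists of the points
\[ w_1,\ldots,w_m,\quad h_{ij}\ (i\ne j),\quad f,\quad e_1,\ldots,e_m,\quad t_1,\ldots,t_{m+1}, \]
in this order. We impose all triplets of the hierarchy on these points whose non-singleton clusters are the
initial segments. For each $i$ there are further points $p_i$, $q_i$ and $r_{ij}$ $(j\ne i)$, said to be of
{\it type} $i$. They obey the constraints
\[
\text{(a) } w_1f|p_i\text{ and }w_1p_i|t_{i+1},\qquad
\text{(b) } q_it_i|p_i,\qquad
\text{(c) } r_{ij}e_j|q_i,\qquad
\text{(d) } r_{lj}h_{lj}|q_i\ \ (l\ne i).
\]
Let $M\ge3$ be odd. The weight of a hierarchy is the product of a factor $M^2$ for each pair $\{q_i,w_i\}$ that
is a cluster, and a factor $M$ for each pair $\{p_j,r_{ij}\}$ that is a cluster.

Form $g_0$ from the backbone by attaching each $p_j$ as the sibling of $e_j$, each $q_j$ as the sibling of $t_j$,
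and each $r_{ij}$ as the sibling of $h_{ij}$. Form $g_i$ from $g_0$ by moving only the points of type $i$: make
$q_i$ the sibling of $w_i$, make each $r_{ij}$ the sibling of $p_j$, and attach $p_i$ to the edge just above the
initial segment ending at $t_i$. Inspection of (a)--(d) shows that $g_i$ satisfies the constraints. Its weight is
$M^{m+1}$.

We claim that every other hierarchy satisfying the constraints has weight at most $M^m$. Take one of larger
weight. Each $p_j$ contributes at most one factor of $M$, so some $\{q_i,w_i\}$ is a cluster. For a backbone
point $v$ other than $w_1,\ldots,w_m$, let its {\it branch} be the largest cluster that contains $v$ and no other
backbone point. A triplet $xv|q_i$ now forces $x$ into the branch of $v$. By (c) and (d), each $r_{ij}$ is in the
branch of $e_j$, and for $l\ne i$ each $r_{lj}$ is in the branch of $h_{lj}$. This can hold for only one $i$.

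By (a), no $p_j$ is in the branch of any $h$-point. So the only other pairs that can contribute are
$\{p_j,r_{ij}\}$ for $j\ne i$, and all of them must be clusters. Thus, for $j\ne i$, the point $p_j$ is in the
branch of $e_j$, and (b) forces $q_j$ into the branch of $t_j$. Finally, (a) and (b) place $p_i$ above the segment
ending at $t_i$ and below the point where $t_{i+1}$ joins. The hierarchy is therefore $g_i$, which proves the claim.

To remove the weights, call $w_i$ a {\it host} with guest $q_i$ and value $M^2$, and call $r_{ij}$ a host with guest
$p_j$ and value $M$. Replace each host $v$ of value $M_v$ by a fixed hierarchy $H_v$ on $(M_v+1)/2$ points, one of
which is $v$. The new points have the type of $v$, if any. Choose $v'$ across the top split of $H_v$ from $v$.
Impose all triplets of $H_v$, and also $vv'|x$ for every point $x$ outside $H_v$ except the guest. Let $R$ be the
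resulting set of constraints.

In any member of $\G_R$, the smallest cluster containing $H_v$ contains nothing else, except possibly the guest.
Consider extending a hierarchy on the original points to a member of $\G_R$. If $v$ and its guest form a cluster,
the guest can attach above any of the $M_v$ nodes of $H_v$. Otherwise there is no choice. So the number of
extensions equals the weight.

Now let $M\to\infty$ with $m$ fixed. The restriction of a uniform member of $\G_R$ to the original points tends
in distribution to the uniform distribution on $g_1,\ldots,g_m$. Every extension of $g_i$ agrees with the unique
extension of $g_0$ on all triples that have no point of type $i$. A triple involves at most three types, so its
shrinkage is at most $3/m+o(1)$, uniformly over triples. Take $m>3/\epsilon$ and then $M$ large.
\end{proof}

\section{Related work}
\label{sec:related}

Three bodies of work bear on these results.

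\paragraph{Interactive learning.} Triplet corrections of small subtrees were introduced by Vikram and
Dasgupta~\cite{VD16}, and the general partial correction model by Dasgupta and Luby~\cite{DL17}. The rates
in~\cite{DT18}, and those of Tosh and Hsu~\cite{TH20}, are expressed through shrinkage or splitting parameters,
which must be bounded separately for each class. With no constraints, a hierarchy can be learned from
$O(n\log n)$ triplet queries~\cite{PT86,KLW96}, or from $O(n\log(n/\delta))$ at a constant noise
level~\cite{EK18}. Theorems~\ref{thm:main} and~\ref{thm:noise} recover these bounds when $R=\emptyset$.

Checking a certificate for the majority hypothesis is a classical technique, used by Heged\H{u}s~\cite{H95} among
others. It gives the {\it product} of the certificate size and $\log N$, which here is $O(\kappa\log N)$, because the
work spent on a certificate may be wasted whenever the majority changes. Theorem~\ref{thm:searches} is what
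replaces this product by a sum. Our treatment of noise combines the multiplicative update
of~\cite{N11,DT18} with a random-walk test of the kind used by Feige et al.~\cite{FRPU94}.

\paragraph{Sorting under partial information.} Fredman~\cite{F76} showed that $\log_2N+2n$ comparisons identify a
member of any family of $N$ orders. For linear extensions, Kahn and Saks~\cite{KS84} obtained $O(\log N)$, and Kahn and
Kim~\cite{KK95} did so in polynomial time. Recent work has made this very fast~\cite{HHIRTT25,R26}. The closest
result to ours is that of Berendsohn~\cite{B25}, who extends the $O(\log N)$ bound to antimatroids, using the fact that
an available element stays available. The way our blocks break is a branching version of this property. The
algorithms of~\cite{HHIRTT25,B25} avoid the additive $n$ by setting aside one long sorted sequence. A hierarchy need
not have a counterpart: three equally large known subtrees under an unresolved root give $N=3$, yet every rigid set
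misses at least a third of the points. To our knowledge, neither the information bound nor the failure of balancing
was previously known for hierarchies.

\paragraph{Phylogenetics.} Sets of the form $\G_R$ arise as {\it terraces}, families of trees that incomplete data
cannot tell apart~\cite{SMS11}. Theorem~\ref{thm:main} says that any such set can be resolved by logarithmically many
adaptively chosen three-taxon experiments. Our tight clusters are the distinguished edges of Steel~\cite{S92}, and a
tree of maximum slack is a minimally resolved supertree in the sense of Jansson et al.~\cite{JLL12}.
Lemma~\ref{lem:consensus} rests on a local consistency property of the kind proved by Bandelt and Dress~\cite{BD86}.
The heavy paths in Lemmas~\ref{lem:losses} and~\ref{lem:meet} come from Sleator and Tarjan~\cite{ST83}.

We leave open whether $O(\log N)$ queries can be achieved in polynomial time from $R$ alone, which would be the
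analogue of the Kahn--Kim theorem.

\begin{thebibliography}{99}\small
\bibitem{ASSU81} A. Aho, Y. Sagiv, T. Szymanski and J. Ullman. Inferring a tree from lowest common ancestors with an
application to the optimization of relational expressions. {\it SIAM J. Comput.}, 1981.
\bibitem{BD86} H.-J. Bandelt and A. Dress. Reconstructing the shape of a tree from observed dissimilarity data.
{\it Adv. Appl. Math.}, 1986.
\bibitem{B25} B. A. Berendsohn. Optimal antimatroid sorting. arXiv:2507.13994, 2025.
\bibitem{BST04} M. Bordewich, C. Semple and J. Talbot. Counting consistent phylogenetic trees is \#P-complete.
{\it Adv. Appl. Math.}, 2004.
\bibitem{DL17} S. Dasgupta and M. Luby. Learning from partial correction. arXiv:1705.08076, 2017.
\bibitem{DT18} S. Dasgupta and C. Tosh. Structural query-by-committee. arXiv:1803.06586, 2018.
\bibitem{EK18} E. Emamjomeh-Zadeh and D. Kempe. Adaptive hierarchical clustering using ordinal queries. {\it SODA}, 2018.
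\bibitem{FRPU94} U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. {\it SIAM J. Comput.}, 1994.
\bibitem{F76} M. Fredman. How good is the information theory bound in sorting? {\it Theoret. Comput. Sci.}, 1976.
\bibitem{HHIRTT25} B. Haeupler, R. Hlad\'ik, J. Iacono, V. Rozho\v{n}, R. Tarjan and J. T\v{e}tek. Fast and simple
sorting using partial information. {\it SODA}, 2025.
\bibitem{H95} T. Heged\H{u}s. Generalized teaching dimensions and the query complexity of learning. {\it COLT}, 1995.
\bibitem{JLL12} J. Jansson, R. Lemence and A. Lingas. The complexity of inferring a minimally resolved phylogenetic
supertree. {\it SIAM J. Comput.}, 2012.
\bibitem{KK95} J. Kahn and J. H. Kim. Entropy and sorting. {\it J. Comput. Syst. Sci.}, 1995.
\bibitem{KS84} J. Kahn and M. Saks. Balancing poset extensions. {\it Order}, 1984.
\bibitem{KLW96} S. Kannan, E. Lawler and T. Warnow. Determining the evolutionary tree using experiments.
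{\it J. Algorithms}, 1996.
\bibitem{N11} R. Nowak. The geometry of generalized binary search. {\it IEEE Trans. Inform. Theory}, 2011.
\bibitem{PT86} J. Pearl and M. Tarsi. Structuring causal trees. {\it J. Complexity}, 1986.
\bibitem{R26} D. Rutschmann. Sorting under partial information with optimal preprocessing time via unified bound
heaps. arXiv:2604.12653, 2026.
\bibitem{SMS11} M. Sanderson, M. McMahon and M. Steel. Terraces in phylogenetic tree space. {\it Science}, 2011.
\bibitem{ST83} D. Sleator and R. Tarjan. A data structure for dynamic trees. {\it J. Comput. Syst. Sci.}, 1983.
\bibitem{S92} M. Steel. The complexity of reconstructing trees from qualitative characters and subtrees.
{\it J. Classification}, 1992.
\bibitem{TH20} C. Tosh and D. Hsu. Diameter-based interactive structure discovery. {\it AISTATS}, 2020.
\bibitem{VD16} S. Vikram and S. Dasgupta. Interactive Bayesian hierarchical clustering. {\it ICML}, 2016.
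\end{thebibliography}

\appendix
\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem:consensus}}

Five points contain ten triples. By a union bound, the likeliest answers on any set of at most five points are
those of some hierarchy. Below, $ab|c$ means that this is the likeliest answer. We construct a hierarchy with these
answers on any $S\subseteq\X$, by induction on $|S|$.

For distinct $a,b\in S$, let $I(a,b)$ consist of $a$, $b$, and all other $c\in S$ for which $ab|c$ fails. If $ab|c$
holds, then $I(a,b)\subsetneq I(a,c)$. To see the inclusion, take $d\in I(a,b)$ and look at the hierarchy on
$\{a,b,c,d\}$. It is strict because $c\notin I(a,b)$. So a pair maximizing $|I(a,b)|$ has $I(a,b)=S$.

For such a pair, let $A=\{a\}\cup\{c\in S:ac|b\}$ and $B=S\setminus A$. Take any triple in $S$, and consider the
hierarchy on this triple together with $a$ and $b$. Its top split separates $a$ from $b$, with the points of $A$ on
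one side and those of $B$ on the other. So every triple that meets both $A$ and $B$ has the answer dictated by this
split. Join the hierarchies on $A$ and $B$ given by induction. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:noise}}

Let the expert answer independently, giving the correct answer with probability $(1+2\lambda)/3$ and each of the
others with probability $(1-\lambda)/3$. The KL divergence between two such distributions is at most
$\lambda\ln\frac{1+2\lambda}{1-\lambda}\le6\lambda^2$. Suppose a learner makes at most $Q$ expected queries on every target.

First draw $g^*$ uniformly from $\G_R$. By the chain rule, its mutual information with the transcript is at most
$6\lambda^2Q$. Since $N\ge3$ and $\delta\le1/10$, Fano's inequality shows that this information is at least
$\frac15\ln N$. Thus $Q=\Omega(\lambda^{-2}\log N)$.

Next, keep two of the three choices at each of the $m$ nodes of Lemma~\ref{lem:cube}, and draw $g^*$ by making these
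$m$ binary choices uniformly. Each query depends on at most one of them, so they remain independent given the
transcript. Let $\epsilon_i\le1/2$ be the final posterior probability of the less likely value of choice $i$. Let
$\Lambda_i$ be the final log-likelihood ratio in favor of its true value. A query adds at most $6\lambda^2$ to
$\sum_i\Lambda_i$ in expectation. Given the transcript, $\Lambda_i$ has expectation $\varphi(\epsilon_i)$, where
\[ \varphi(\epsilon)=(1-2\epsilon)\ln\frac{1-\epsilon}{\epsilon} \]
is nonnegative, decreasing and convex on $(0,1/2]$. Hence $6\lambda^2Q\ge\E\sum_i\varphi(\epsilon_i)$.

Given the transcript, the learner is correct with probability at most
$\prod_i(1-\epsilon_i)\le\exp(-\sum_i\epsilon_i)$. By Markov's inequality, with probability at least $1/2$ its
conditional error is at most $2\delta$, and then $\sum_i\epsilon_i\le3\delta$. By convexity,
\[ 6\lambda^2Q\ \ge\ \frac m2\,\varphi\Big(\frac{3\delta}m\Big)\ =\ \Omega\big(\kappa\log(\kappa/\delta)\big). \]
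Averaging the two bounds completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:meet}}

In $g^*|_P$, start at the root and repeatedly move to a largest child. This gives clusters
$P=A_0\supset A_1\supset\cdots\supset A_r=\{x\}$. The side clusters $D_i=A_{i-1}\setminus A_i$ have size at most
$|P|/2$. Obtain $y\in Q$ from $g^*|_Q$ in the same way.

Say that $y$ {\it enters} $D_i$ if some cluster of $g^*$ contains $y$ and meets $P$ in exactly $D_i$. In
$g^*|_{P\cup\{y\}}$, exactly one item of the following ordered list holds:
\[ \text{$y$ is the sibling of $A_0$;\ \ $y$ enters $D_1$;\ \ $y$ is the sibling of $A_1$;\ \ \ldots;\ \
$y$ is the sibling of $A_r$.} \]
For $v\in D_i$, the answers $xv|y$, $yv|x$ and $xy|v$ say respectively that the true item precedes, equals, or follows
``$y$ enters $D_i$.'' Always query the weighted median of the remaining indices, with weights $|D_i|$. This search
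ends within $1+\log_2|P|$ queries. If $y$ enters $D_i$, it ends within $1+\log_2(|P|/|D_i|)$ queries.

Alternate the queries of this search with those of the symmetric search for $x$ in $Q$. If both report siblings, say
of $A$ and of $B$, then $(A,B)$ is a correct answer by the criterion in the proof of Lemma~\ref{lem:cert}.

Otherwise, stop as soon as either search reports an entry. Say $y$ enters $D_i$, as witnessed by a cluster $C$. Any
minimal cluster meeting both $D_i$ and $Q$ is nested with $C$, and hence lies within it. So a correct answer to
$\meet(D_i,Q)$ is a correct answer to $\meet(P,Q)$, and we restart with $D_i$ in place of $P$. The abandoned stage used
at most
\[ 2+2\log_2\frac{|P|}{|D_i|}\ \le\ 4\log_2\frac{|P|}{|D_i|} \]
queries. These costs telescope to at most $4\log_2(|P||Q|)$, and the final stage costs $O(\log n)$. \qed

\end{document}
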